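# Minimax estimation of the error covariance in additive regression with repeated measures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Efficient smooth backfitting for repeated measures weights the data by the inverse of the error covariance matrix. We ask how accurately this matrix can be estimated from $n$ subjects. The numbers of visits and components are fixed, each component has Hölder smoothness $s$ in a $q$-dimensional argument, and the errors have constant conditional covariance and bounded conditional fourth moments. The design density is unknown and bounded away from zero and infinity. Suppose that $0<s<q/4$ and that the design has no smoothness. With one component and $s\le1$, the minimax rate for a covariance between visits is $n^{-3s/(q+2s)}$ up to logarithms, slower than the known rate $n^{-4s/(q+4s)}$ for a variance. With two or more components, the rate for every entry is $n^{-2s/q}\exp\{-(\log n)^{1/2+o(1)}\}$. The oracle property of additive models therefore fails for the covariance matrix. If pairs of covariates have Hölder densities of order $\beta\le1$, then for any number of components the covariances between visits are root-$n$ estimable when $2s+\beta>q/2$, and are not when $2s+\beta<q/2$.

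*Some key words*: Additive model; Backfitting; Minimax rate; Oracle property; Repeated measure; Variance estimation.

## 1. INTRODUCTION

We study the error covariance matrix of an additive model for repeated measures as a parameter in its own right. Independent subjects $i=1,\dots,n$ are seen at $J\ge2$ visits, and
$$Y_{ij}=\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij},\qquad E(\epsilon_i\mid X_i)=0,\qquad \operatorname{cov}(\epsilon_i\mid X_i)=\Sigma=(\sigma_{jk}). \tag{1}$$
Here $\epsilon_i$ and $X_i$ collect the errors and covariates of subject $i$, and the intercept is absorbed into the components.

Carroll et al. (2009) fitted (1) by smooth backfitting (Mammen et al., 1999), with $\Sigma$ estimated from pooled residuals. They showed that each component can be estimated as well as if the others were known. Their theory needs only convergence of the covariance estimator. It leaves open how accurate that estimator can be, and whether the additional components are equally harmless for it. Their covariates are scalar; we allow $X_{idj}\in[0,1]^q$.

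Much is known for one visit and one component of smoothness $s<q/4$. On a regular grid, the minimax rate for the error variance is $n^{-2s/q}$ (Wang et al., 2008; Cai et al., 2009). A random design contains unusually close pairs of points, and for $s\le1$ these give the faster rate $n^{-4s/(q+4s)}$ (Robins et al., 2008; Shen et al., 2020). Shen et al. (2020) proved optimality for $q=1$, and obtained the same exponent in additive models with mutually independent covariates. Aronow & Lopatto (2026) showed that this rate is not always attainable for smoother functions when the design density is rough. Recent work on additive models with unknown dependent designs (Ferrere et al., 2026) concerns the regression function. We know of no minimax rate for the variance in that setting, or for the off-diagonal entries in (1).

In this paper we treat both problems, for design densities bounded away from zero and infinity and errors with bounded fourth moments. For one component with $s\le1$, we find the exponent of every entry of $\Sigma$ at every design smoothness between 0 and 1. For several components and a rough design, we show that the exponent falls back to the grid value $2s/q$. A gain over the grid rate remains, but it is smaller than any power of $n$.

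Our estimators draw on covariate matching (Müller et al., 2003), higher-order corrections (Robins et al., 2008) and double cross-fitting (Newey & Robins, 2018). As in Robins et al. (2009), our lower bounds perturb the design and the regression function together. Matching moments of an unknown design covariance was used in high-dimensional linear models by Verzelen & Gassiat (2018) and Kong & Valiant (2018). The new device here is a Gaussian copula of hidden random fields. It produces bounded design densities and an additive mean, while making the likelihood of the responses essentially Gaussian and explicit.

## 2. ESTIMATORS

### 2.1. Notation and definitions

The assumptions are listed in Appendix A.1. In brief, the density of $X_i$ lies between $1/\kappa$ and $\kappa$, the errors have bounded conditional fourth moments, and the components have Hölder smoothness $s\ge0$. Pairs of covariates have densities of Hölder smoothness $\beta\in[0,1]$. The value $s=0$ or $\beta=0$ means boundedness only. The minimax risk over this class is
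$$R_{jk}=\inf_{\hat\sigma}\,\sup\,\{E(\hat\sigma-\sigma_{jk})^2\}^{1/2}.$$
Positive constants $c$ and $C$ depend only on the class and may change between occurrences. All bounds are for sufficiently large $n$.

For $1/h$ a power of two, divide $[0,1]^q$ into cubes of side $h$. Let $\mathcal V_h$ consist of the functions that are polynomials of degree at most $\max(\lceil s\rceil-1,0)$ on each cube. Let $P_h$ be the Lebesgue $L_2$ projection onto $\mathcal V_h$, with kernel $K_h(x,u)$. Then
$$K_h(x,x)\le Ch^{-q},\qquad \sup|m_d-P_hm_d|\le Ch^s.$$
Split the subjects into three sets $S_1,S_2,S_3$ of nearly equal size. For $f=(f_1,\dots,f_D)$, write $f_+(X_{i\cdot j})=\sum_df_d(X_{idj})$.

### 2.2. Residual estimator

Take the smallest $h$ with $DJ\dim\mathcal V_h\le n/2$. Let $Q$ project $\mathbb R^n$ onto the orthogonal complement of all vectors $\{g(X_{idj})\}_{i=1}^n$ with $g\in\mathcal V_h$, $d\le D$ and $j\le J$. With $Y$ the $n\times J$ response matrix, the residual estimator is $Y^{\rm T}QY/\operatorname{trace}(Q)$. This classical construction serves as a benchmark. Its root mean squared error is at most
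$$C(n^{-2s/q}+n^{-1/2}). \tag{2}$$

### 2.3. Matching estimator

Let $D=1$, and drop the index $d$. Choose widths with
$$h_0^{-q}\asymp n,\qquad h_1^{-q}\asymp\max\{n,n^{2(q-s)/(q+2s+2\beta)}\},\qquad h_2^{-q}\asymp\max\{n,n^{2q/(q+4s)}\}.$$
For $j\ne k$, call $(i,i',i'')\in S_1\times S_2\times S_3$ a match if $X_{ij}$ and $X_{i'j}$ share a cube of side $h_0$, and $X_{ik}$ and $X_{i''k}$ share a cube of side $h_1$. Estimate $\sigma_{jk}$ by the average over matches of
$$(Y_{ij}-Y_{i'j})(Y_{ik}-Y_{i''k}). \tag{3}$$
For $j=k$, average $(Y_{ij}-Y_{i'j})^2/2$ over the pairs in $S_1\times S_2$ for which $X_{ij}$ and $X_{i'j}$ share a cube of side $h_2$. An empty average is zero. We truncate each estimate to the range of $\sigma_{jk}$ allowed by the moment bound.

### 2.4. Backfitting estimator

For general $D$, we run a damped backfitting iteration in which every sweep uses new subjects.

*Step* 1. Put $t_0=\lceil(\log n)^2\rceil$, $\nu=\lfloor n/(6t_0)\rfloor$ and $\eta=1/(\kappa D)$. Form $2t_0$ disjoint batches of size $\nu$ from $S_2$, and start from $f=0$.

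*Step* 2. A sweep at width $h$ takes an unused batch and updates all components simultaneously:
$$f_d(x)\leftarrow f_d(x)+\frac{\eta}{\nu}\sum_{i\in\text{batch}}K_h(x,X_{id1})\{Y_{i1}-f_+(X_{i\cdot1})\}.$$

*Step* 3. Make $t_0$ sweeps at a coarse width with $h_{\rm c}^{-q}\asymp n(\log n)^{-4}$. Then make $t_1\le t_0$ sweeps at a fine width with $h_{\rm f}^{-q}\asymp n\exp\{(\log n)^{1/2}\}$.

*Step* 4. Obtain an independent fit $f'$ from $S_3$ in the same way, and set
$$\hat\sigma_{jk}=\frac1{|S_1|}\sum_{i\in S_1}\{Y_{ij}-f_+(X_{i\cdot j})\}\{Y_{ik}-f'_+(X_{i\cdot k})\}. \tag{4}$$

The fine sweeps use more cubes than there are subjects, so they make $f$ very noisy. They still reduce its bias, and the bias of (4) depends on $f$ and $f'$ only through their means.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. Main results

Define, for $j\ne k$,
$$\gamma_{jj}=\min\Big(\frac12,\frac{4s}{q+4s}\Big),\qquad \gamma_{jk}=\min\Big(\frac12,\frac{3s+2\beta}{q+2s+2\beta}\Big).$$

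THEOREM 1 (Rates for one component). *Under Assumptions 1–4, for every $D\ge1$ and all $j,k$,*
$$R_{jk}\ge c\,n^{-\gamma_{jk}}(\log n)^{-8}.$$
*If $D=1$ and $s\le1$, the matching estimator has root mean squared error at most $Cn^{-\gamma_{jk}}$.*

The diagonal exponent is the known one and is included for comparison; the off-diagonal exponent is new. Our main result shows that, for rough designs, neither survives the addition of a second component.

THEOREM 2 (Rates for several components). *Under Assumptions 1–3, with no smoothness of the design, let $D\ge2$ and $0<s<q/4$. Then, for all $j,k$,*
$$n^{-2s/q}\exp\{-C(\log n\,\log\log n)^{1/2}\}\le R_{jk}\le n^{-2s/q}\exp\{-c(\log n)^{1/2}\}.$$
*The upper bound is achieved by (4) with $t_1=\lfloor(1/4-s/q)(\log n)^{1/2}\rfloor$.*

The next theorem locates the boundary of root-$n$ estimation for any number of components.

THEOREM 3 (Root-$n$ estimability). *Under Assumptions 1–4, let $D\ge1$.*

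(i) *We have $R_{jj}=O(n^{-1/2})$ if and only if $s\ge q/4$.*

(ii) *Let $j\neq k$. If $2s+\beta>q/2$, then (4) with $t_1=0$ has root mean squared error $O(n^{-1/2})$. If $2s+\beta<q/2$, then $n^{1/2}R_{jk}\to\infty$.*

*Remark* 1. The lower bounds use only Gaussian errors independent of the covariates, and design densities that converge uniformly to 1. Vanishingly weak dependence among the covariates is thus enough to destroy the exponent available under exact independence.

*Remark* 2. Carroll et al. (2009) take $q=1$ and continuously differentiable pairwise densities, which corresponds to $\beta=1$. Under Assumptions 1 and 2, Theorem 3 then gives root-$n$ estimates of all off-diagonal entries even if the components are merely bounded and measurable. The variances still require $s\ge1/4$.

*Remark* 3. The lower bound in Theorem 2 is stable under a little design smoothness. For $D\ge2$ and each $\varepsilon>0$, we have $R_{jk}\ge n^{-2s/q-\varepsilon}$ whenever $\beta>0$ is small enough; see Appendix A.6.

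*Remark* 4. We have not closed the logarithmic gaps in Theorems 1 and 2. Below the root-$n$ boundary, we have not determined the exponents for $D=1$ with $s>1$, or for $D\ge2$ with $\beta>0$. Theorem 3(ii) does not cover $2s+\beta=q/2$. The estimators are tuned using the constants of the class, and we make no claims about their finite-sample performance.

### 3.2. Comparison of the rates

Let $0<s<q/4$ and $s\le1$. With one component, Theorem 1 shows that a covariance has a smaller exponent than a variance exactly when $\beta<s(q-4s)/(2q)$. With several components and $\beta=0$, knowing all but one of them would restore the rates of Theorem 1, which are polynomially faster. Without that knowledge, (2) and Theorem 2 show that the residual estimator already has the optimal exponent. Table 1 gives some values.

Table 1. *Minimax exponents for $\beta=0$ and $s\le1$*

| $s/q$ | $D=1$, variance | $D=1$, covariance | $D\ge2$, any entry |
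|---|---|---|---|
| 1/4 | 0.500 | 0.500 | 0.500 |
| 1/6 | 0.400 | 0.375 | 0.333 |
| 1/8 | 0.333 | 0.300 | 0.250 |
| 1/12 | 0.250 | 0.214 | 0.167 |

The proofs explain the three columns. Information about $\Sigma$ comes from chains of subjects in which neighbours have a covariate nearly in common. With one component, a chain of two subjects reveals a variance and a chain of three reveals a covariance. With two components, a change in $\Sigma$ can be hidden from all chains of any given length, and long chains occur only at resolutions close to that of the grid.

## APPENDIX

### A.1. Assumptions

The integers $J\geq2$, $D$ and $q$, and the constants $\kappa>1$, $\mu>3$ and $\Lambda>0$, are fixed. The subjects are independent and identically distributed, and follow (1).

*Assumption* 1. The density of $X_i$ on $[0,1]^{qDJ}$ takes values in $[1/\kappa,\kappa]$.

*Assumption* 2. For all $j$, $E(\epsilon_{ij}^4\mid X_i)\le\mu$.

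*Assumption* 3. Each $m_d$ is measurable and bounded by $\Lambda$. If $s>0$, its partial derivatives up to order $s_0=\lceil s\rceil-1$ are bounded by $\Lambda$, and those of order $s_0$ are Hölder continuous of order $s-s_0$ with constant $\Lambda$.

*Assumption* 4. If $\beta\in(0,1]$, the density of $(X_{idj},X_{id'k})$ is Hölder continuous of order $\beta$ with constant $\Lambda$ whenever $(d,j)\ne(d',k)$. If $\beta=0$, there is no further restriction.

### A.2. The residual and matching estimators

For (2), write $QY=Q(\epsilon+r)$, where the entries of $r$ are the approximation errors, bounded by $Ch^s$. Condition on the covariates, and use subscripts for columns. The form $\epsilon_j^{\rm T}Q\epsilon_k$ has mean $\sigma_{jk}\operatorname{trace}(Q)$ and variance at most $C\|Q\|_F^2\le Cn$. The cross terms have mean zero and variance at most $Cn$, and $|r_j^{\rm T}Qr_k|\le Cnh^{2s}$. Since $\operatorname{trace}(Q)\ge n/2$ and $h^{-q}\asymp n$, (2) follows.

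We next prove the upper bound in Theorem 1. Let $j\ne k$. Let $U$ be the number of matches, and let $V$ be the sum over matches of (3) minus $\sigma_{jk}$. Then $\lambda=E(U)\asymp n^3(h_0h_1)^q\asymp n^2h_1^q\le Cn$.

Given the covariates, (3) has bounded second moment and mean
$$\sigma_{jk}+\{m_1(X_{ij})-m_1(X_{i'j})\}\{m_1(X_{ik})-m_1(X_{i''k})\}.$$
On a match, the first factor in braces is $O(h_0^s)$. Fix $X_{ij}=x$, and integrate the second factor over $(y,y'')$ in a common cube of side $h_1$. The weight is $p_{jk}(x,y)p_k(y'')$, where $p_{jk}$ and $p_k$ are the joint and marginal densities. The factor is antisymmetric in $(y,y'')$ and is $O(h_1^s)$, while the weight is within $Ch_1^\beta$ of a constant on that cube. Hence
$$|E(V)|\le C\lambda h_0^sh_1^{s+\beta}.$$

Triples with no common subject are independent. Given one match, the expected number of matches overlapping it is bounded. Indeed, the new members can be added one at a time, and each must have a covariate in a prescribed cube of volume $O(1/n)$. The products of expectations over overlapping triples sum to $O(\lambda^2/n)=O(\lambda)$. Thus $\operatorname{var}(U)+\operatorname{var}(V)\le C\lambda$. By truncation and Chebyshev's inequality, the mean squared error is at most
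$$4E(V^2)/\lambda^2+C\operatorname{pr}(U<\lambda/2)\le C(h_0^{2s}h_1^{2s+2\beta}+n^{-2}h_1^{-q})\le Cn^{-2\gamma_{jk}}.$$
For $j=k$, the same argument with pairs gives $C(h_2^{4s}+n^{-2}h_2^{-q})\le Cn^{-2\gamma_{jj}}$.

### A.3. The backfitting estimator

Put $\|g\|^2=\sum_d\int g_d^2$. Let $\mathcal H_h$ be the subspace of $\mathcal V_h^D$ on which the $D$ integrals $\int g_d$ agree. Shift the $m_d$ by constants summing to zero so that their integrals agree, and put $m^h=(P_hm_1,\dots,P_hm_D)\in\mathcal H_h$. Since $\int K_h(x,u)\,dx=1$, every iterate lies in $\mathcal H_h$.

For square integrable $g$, define $Ag\in\mathcal H_h$ by
$$\langle Ag,\phi\rangle=E\{g_+(X_{i\cdot1})\phi_+(X_{i\cdot1})\}\qquad(\phi\in\mathcal H_h).$$
On $\mathcal H_h$ we have $\|g\|^2\le\int g_+^2\le D\|g\|^2$. Therefore $0\le I-\eta A\le\varrho I$ there, with $\varrho=1-1/(\kappa^2D)$.

*The mean.* Let $u^{[t]}$ be the mean of the $t$th iterate $f^{[t]}$. A sweep at width $h$ gives
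$$u^{[t+1]}-m^h=(I-\eta A)(u^{[t]}-m^h)+\eta A(m-m^h). \tag{A1}$$
As $\|A(m-m^h)\|\le Ch^s$, the means stay bounded in norm. Since $\varrho^{t_0}$ is smaller than any power of $n$, the final mean $u$ satisfies
$$\|m-u\|\le C(\varrho^{t_1}h_{\rm c}^s+h_{\rm f}^s). \tag{A2}$$

The means are also uniformly bounded. If $p^d$ is the density of $X_{id1}$, then
$$u_d^{[t+1]}=P_h\{(1-\eta p^d)u_d^{[t]}\}+P_hw,\qquad \sup|w|\le C(1+\|u^{[t]}\|)\le C,$$
where $w$ collects the contributions of $m$ and of the other components. On each cube, the first map multiplies the root mean square by at most $\varrho$. The root mean square on each cube therefore stays bounded. For polynomials of fixed degree it is equivalent to the supremum, so the bound persists through the single change of width.

*The covariance.* Let $v_t$ be the norm of the covariance operator of $f^{[t]}$. Then $\operatorname{var}\{f_+^{[t]}(x)\}$ and $E\|f^{[t]}-u^{[t]}\|^2$ are at most $Ch^{-q}v_t$. Each batch is independent of the current iterate. Decomposing the variance of $\langle f^{[t+1]},\phi\rangle$, for $\|\phi\|=1$, by conditioning on $f^{[t]}$ gives
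$$v_{t+1}\le\varrho^2v_t+C(1+h^{-q}v_t)/\nu. \tag{A3}$$
During the coarse sweeps $h^{-q}/\nu\to0$, so $v_t\le C/\nu$. Each fine sweep multiplies $1+h_{\rm f}^{-q}v_t$ by at most $Ch_{\rm f}^{-q}/\nu$. The final value $v$ thus satisfies
$$1+h_{\rm f}^{-q}v\le(Ch_{\rm f}^{-q}/\nu)^{t_1+1}. \tag{A4}$$

*The risk.* Put $e=m-u$ and $B(g,g')=E\{g_+(X_{i\cdot j})g'_+(X_{i\cdot k})\}$, so that $|B(g,g')|\le C\|g\|\|g'\|$. Let $\omega$ be the larger of the norms of the functionals $B(\cdot,e)$ and $B(e,\cdot)$. Then $\omega\le C\|e\|$.

Given $f$ and $f'$, the mean of (4) is $\sigma_{jk}+B(m-f,m-f')$. By independence of the two fits, this has expectation $\sigma_{jk}+B(e,e)$ and variance at most $C(v\omega^2+h^{-q}v^2)$, where $h$ is the last width used. Conditioning instead on a subject in $S_1$ shows that each summand of (4) has second moment at most $C(1+h^{-q}v)^2$. Hence
$$E(\hat\sigma_{jk}-\sigma_{jk})^2\le\omega^2\|e\|^2+C\{v\omega^2+h^{-q}v^2+(1+h^{-q}v)^2/n\}. \tag{A5}$$

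For Theorem 2, put $c_1=1/4-s/q$. The right side of (A4) is $n^{c_1+o(1)}$. The term in braces in (A5) is then at most $n^{2c_1-1+o(1)}$, which is polynomially smaller than $n^{-4s/q}$. By (A2), $\|e\|^2\le n^{-2s/q}\exp\{-c(\log n)^{1/2}\}$. This proves the upper bound in Theorem 2.

### A.4. A lemma for the lower bounds

Fix an infinitely differentiable $\psi$, supported in $[-1,1]^q$, with $\sum_{z\in\mathbb Z^q}\psi(x-z)^2=1$. Take an index set $\mathcal I=\mathcal I_1\cup\dots\cup\mathcal I_D$ of size $O(\log n)$, where the parts are disjoint and may be empty. Take widths $h_r$, $r\in\mathcal I$, whose maximum $h_+$ and minimum $h_-$ satisfy $nh_+^q\to0$ and $h_-\ge n^{-3}$. Define fields on $[0,1]^q$ by
$$W_r(x)=\sum_z\xi_{rz}\psi(x/h_r-z),$$
keeping only terms whose support meets the cube. The $\xi_{rz}$ are independent standard normal variables, with joint law $\pi$. Each $W_r(x)$ is standard normal. The correlation $\rho_r(x,x')$ of $W_r(x)$ and $W_r(x')$ vanishes when $|x-x'|_\infty>2h_r$.

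Call a pair $u=(d,j)$ a *place*. For a covariate vector $x=(x_{dj})$, let $W(x)$ have blocks $W_u=\{W_r(x_{dj})\}_{r\in\mathcal I_d}$. For $\theta=0,1$, choose a vector $a_\theta\in\mathbb R^{\mathcal I}$, a matrix $\Sigma_\theta$, and a covariance matrix $\Omega_\theta$ with blocks $\Omega_\theta(u,u')$, such that
$$\Omega_\theta(u,u)=I,\quad \|\Omega_\theta-I\|\le\frac{Ch_-^\beta}{(\log n)^3},\quad \sum_r|a_{\theta r}|h_r^{-s}\le\frac C{\log n},\quad \Sigma_\theta\to I. \tag{A6}$$
Let $c_\theta$ be the ratio of the $N(0,\Omega_\theta)$ density to the $N(0,I)$ density. Given $\xi$, consider the model with

- components $m_d=\sum_{r\in\mathcal I_d}a_{\theta r}W_r$;
- design density $c_\theta\{W(x)\}/Z_\theta(\xi)$, where $Z_\theta$ is the normalizing constant;
- $N(0,\Sigma_\theta)$ errors independent of the covariates.

A *reference subject* has $W\sim N(0,\Omega_\theta)$ and responses $Y_j=\sum_d\sum_{r\in\mathcal I_d}a_{\theta r}(W_{(d,j)})_r+\epsilon_j$, with independent $\epsilon\sim N(0,\Sigma_\theta)$. Put $G_\theta(u)=\operatorname{cov}(W_u,Y)$.

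A *route* of length $L\ge1$ is a sequence of places $u_1,u_1',\dots,u_L,u_L'$ in which $u_l$ and $u_l'$ have the same component $d_l$, and $u_l'\ne u_{l+1}$. There are at most $(DJ)^{2L}$ routes. For independent uniform points $x_l,x_l'$, let $\rho^{(l)}=\operatorname{diag}\{\rho_r(x_l,x_l'):r\in\mathcal I_{d_l}\}$, and define
$$\Pi_\theta=G_\theta(u_1)^{\rm T}\rho^{(1)}\Omega_\theta(u_1',u_2)\rho^{(2)}\cdots\rho^{(L)}G_\theta(u_L'). \tag{A7}$$

LEMMA A1. *Suppose that (A6) holds, that $\operatorname{cov}(Y)$ for the reference subject does not depend on $\theta$, and that*
$$\Delta_n=\sum_{L\ge1}n^{L+1}\sum_{\text{routes of length }L}E\|\Pi_0-\Pi_1\|_F^2\to0.$$
*Then $R_{jk}\ge|(\Sigma_0-\Sigma_1)_{jk}|/3$ for large $n$.*

*Proof.* We proceed in five steps.

*Step* 1: *membership of the class.* Let $\mathcal G=\{\max|\xi_{rz}|\le C_0(\log n)^{1/2}\}$. There are polynomially many $\xi_{rz}$, so for large $C_0$ the sum of their tail probabilities tends to zero. On $\mathcal G$, the Hölder norms of the $m_d$ are $O\{(\log n)^{-1/2}\}$. Also
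$$|W(x)|\le C\log n,\qquad |W(x)-W(x')|\le C(|x-x'|/h_-)^\beta\log n.$$
Since $2\log c_\theta(w)=-\log\det\Omega_\theta-w^{\rm T}(\Omega_\theta^{-1}-I)w$, both the supremum norm and the Hölder constant of $\log c_\theta\{W(\cdot)\}$ are $O(1/\log n)$. For large $n$, every model with $\xi\in\mathcal G$ therefore satisfies Assumptions 1–4 and has $c_\theta\{W(x)\}\le2$.

*Step* 2: *designs that form forests.* Fix the covariates of all subjects, and call $(i,d,j)$ a *slot*. Link two slots if they have the same $d$ and their values are within $2h_+$ in the maximum norm. Call the connected sets of slots *clusters*. Each $\xi_{rz}$ affects at most one cluster.

Form a bipartite multigraph of subjects and clusters, with one edge for each slot. A *group* is the set of subjects in a connected component of this graph. It is *simple* if that component is a tree.

For a simple group, $\prod_ic_\theta\{W(x_i)\}\pi(d\xi)$ is a probability measure, which can be generated outwards along the tree. On entering a subject through one slot, draw its other slots from their conditional law under $N(0,\Omega_\theta)$. On entering a cluster through one slot, draw the variables $\xi_{rz}$ of that cluster from their conditional law under $\pi$. This gives the stated measure because a single slot is $N(0,I)$ under both laws.

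By induction along the tree, every subject has the reference law and every cluster has its law under $\pi$. In particular, each $\xi_{rz}$ remains standard normal, and the responses are jointly centred Gaussian. The regression of one slot on the preceding slot has coefficient matrix $\rho^{(l)}$ within a cluster, and a block of $\Omega_\theta$ within a subject. The covariance of the responses of two different subjects is thus (A7), evaluated along the unique path joining them.

*Step* 3: *other designs.* Let all slots be independent and uniform, and put $b=(4h_+)^q$. A nonsimple group of $v$ subjects has at most $vDJ-v$ clusters, so its links contain a forest with $v$ edges. For a set $S$ of $v$ subjects, let $\mathcal E_S$ be the event that the links among its slots contain such a forest. A specified forest is present with probability at most $b^v$. Hence
$$\operatorname{pr}(\mathcal E_S)\le\binom{(vDJ)^2}{v}b^v\le(Cvb)^v,\qquad \zeta_n=\sum_{S\neq\emptyset}2^{|S|}\operatorname{pr}(\mathcal E_S)\le\sum_{v\ge1}(Cnb)^v\to0.$$
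The set $\mathcal T$ of designs in which all groups are simple therefore has volume at least $1-\zeta_n$.

*Step* 4: *normalization.* Put
$$M_\theta=\int_{\mathcal G}Z_\theta^n\,d\pi=E_x\int_{\mathcal G}\prod_ic_\theta\{W(x_i)\}\,d\pi,$$
where $E_x$ refers to uniform slots. As $\mathcal G$ is a product set, the inner integral factorizes over groups. A simple group contributes at most 1, as do the unused variables, and any other group $S$ contributes at most $2^{|S|}$. The events $\mathcal E_S$ are independent for disjoint sets $S$. Summing over all families of disjoint sets gives
$$M_\theta\le\prod_{S\neq\emptyset}\{1+2^{|S|}\operatorname{pr}(\mathcal E_S)\}\le e^{\zeta_n}.$$

*Step* 5: *testing.* Give $\xi$ the prior $1_{\mathcal G}Z_\theta^n\,d\pi/M_\theta$, and let $Q_\theta(x,y)$ be the resulting density of the data. The factor $Z_\theta^n$ cancels the normalization of the design. By Step 2, for $x\in\mathcal T$ the function $M_\theta Q_\theta(x,\cdot)$ is a $N\{0,C_\theta(x)\}$ density minus a nonnegative contribution from $\mathcal G^c$. The mass of that contribution is $o(1)$ uniformly in $x$, by the union bound in Step 1.

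Since $C_\theta(x)\ge I/2$, the Kullback–Leibler divergence between the two normal laws is at most $2\|C_0-C_1\|_F^2$. The diagonal $J\times J$ blocks of $C_0$ and $C_1$ agree. Every other nonzero block has the form (A7), for a route through $L+1$ distinct subjects and $2L$ distinct slots. Thus $E_x(1_{\mathcal T}\|C_0-C_1\|_F^2)\le\Delta_n$. By Pinsker's inequality,
$$\int\min(Q_0,Q_1)\ge e^{-\zeta_n}\{1-\zeta_n-\Delta_n^{1/2}-o(1)\}\to1.$$
The average of the two Bayes risks of any estimator of $\sigma_{jk}$ is at least $(\Sigma_0-\Sigma_1)_{jk}^2\int\min(Q_0,Q_1)/4$. The lemma follows. ∎

### A.5. Proof of the lower bounds in Theorem 1

When $\gamma_{jk}=1/2$, take zero components, a uniform design, and two Gaussian error laws whose covariances differ by $cn^{-1/2}$ in the given entry. The usual two-point argument gives $R_{jk}\ge cn^{-1/2}$. In the remaining cases we apply Lemma A1 with $\mathcal I=\mathcal I_1$.

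*Variances, with $s<q/4$.* Use one field, with $h^{-q}=n^{2q/(q+4s)}$. Put $\Omega_\theta=I$, $a_\theta=\theta h^s/\log n$ and $\Sigma_\theta=(1-a_\theta^2)I$. Only routes of length one contribute, so $\Delta_n\le Cn^2h^qa_1^4=C(\log n)^{-4}$. The variances differ by $n^{-4s/(q+4s)}(\log n)^{-2}$.

*Covariances, with $2s+\beta<q/2$.* Take $\mathcal I=\{0,\dots,N\}$ and $h_r=2^{-r}h_0$, where now
$$h_0^{-q}=n\log n,\qquad h_N^{-q}\asymp n^{2(q-s)/(q+2s+2\beta)}.$$
The last exponent exceeds 1, so $N\asymp\log n$. For both values of $\theta$, put
$$a_r=h_r^s(\log n)^{-2},\qquad \tau=h_N^\beta(\log n)^{-3},\qquad \delta=\tau a_0a_N.$$
Let $T$ be the symmetric matrix with $T_{rr'}=\tau$ if $r+r'=N$, with $T_{rr'}=-2^{-s}\tau$ if $r+r'=N-1$, and with zeros elsewhere. Writing $e_r$ for the coordinate vectors,
$$Ta=\tau a_0e_N,\qquad a^{\rm T}Ta=\delta. \tag{A8}$$
Let the two blocks of $\Omega_\theta$ between places $(1,j)$ and $(1,k)$ equal $(-1)^\theta T$, and let all other off-diagonal blocks vanish. Put $\Sigma_\theta=I-(-1)^\theta\delta(e_je_k^{\rm T}+e_ke_j^{\rm T})$. Then (A6) holds, and $\operatorname{cov}(Y)=(1+|a|^2)I$ for both values of $\theta$.

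Every nonzero entry of (A7) has the form
$$(-1)^{\theta t}a^{\rm T}T^{\iota}\rho^{(1)}T\rho^{(2)}\cdots T\rho^{(L)}T^{\iota'}a,\qquad \iota,\iota'\in\{0,1\},\quad t=L-1+\iota+\iota'. \tag{A9}$$
Only odd $t$ contribute to $\Pi_0-\Pi_1$. Expand (A9) over index sequences $r_0,\dots,r_t$ with $r_{l-1}+r_l\in\{N-1,N\}$. There are at most $(N+1)2^t$ such sequences. For odd $t$, taking the alternating sum of the $r_{l-1}+r_l$ gives $r_0+r_t\ge N-t$. Each summand is therefore at most $(2^s\tau)^ta_0a_N$ in absolute value, and these bounds add to at most $C(N+1)\delta$.

Put $p_L=C^Lh_N^qh_0^{q(L-1)}$. If $\iota=1$ or $\iota'=1$, then by (A8) the expression (A9) vanishes unless the first or last pair of points, respectively, is within $2h_N$, and all other pairs are within $2h_0$. This event has probability at most $p_L$. If $\iota=\iota'=0$, then $L\ge2$, and each summand contains the factor $\rho_{r_0}(x_1,x_1')\rho_{r_1}(x_2,x_2')$ with $h_{r_0}h_{r_1}\le2h_0h_N$. That summand is again nonzero with probability at most $p_L$.

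In both cases, using Minkowski's inequality in the second, the second moment of (A9) is at most $C(N+1)^2\delta^2p_L$. Consequently
$$\Delta_n\le C(N+1)^2\delta^2n^2h_N^q\sum_{L\ge1}(Cnh_0^q)^{L-1}\le C(\log n)^{-12}.$$
The two values of $\sigma_{jk}$ differ by $2\delta\asymp n^{-\gamma_{jk}}(\log n)^{-7-s/q}$, and $s/q<1$. This completes the proof of Theorem 1.

### A.6. Proof of the lower bound in Theorem 2

Take $\mathcal I=\{0,\dots,N\}$, with the even indices in $\mathcal I_1$ and the odd indices in $\mathcal I_2$. Give all fields the same width $h$, and put
$$N=\lceil(\log n/\log\log n)^{1/2}\rceil,\quad h^{-q}=n^{1+2/N},\quad \tau=(\log n)^{-3},\quad \alpha=h^s/\log n.$$
Let $H_\theta$ be the symmetric tridiagonal matrix on $\mathcal I$ with unit diagonal and off-diagonal entries $\tau$, except that the entries joining $N-1$ and $N$ equal $\theta\tau$. Let $\Gamma$ be the $J\times J$ matrix with unit diagonal and all other entries $\tau$. Define
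$$\Omega_\theta=\Gamma\otimes H_\theta,\qquad a_\theta=\alpha H_\theta^{-1}e_0,\qquad \Sigma_\theta=I-\alpha^2(H_\theta^{-1})_{00}\,\Gamma.$$
Distinct indices of equal parity are not joined in $H_\theta$, so $\Omega_\theta(u,u)=I$. Also $\|\Omega_\theta-I\|\le C\tau$ and $\sum_r|a_{\theta r}|\le\alpha/(1-2\tau)$. Thus (A6) holds with $\beta=0$.

For the reference subject, $\operatorname{cov}(Y)=I$. The covariance of the hidden vector at visit $j$ with $Y_k$ is $\Gamma_{jk}H_\theta a_\theta=\Gamma_{jk}\alpha e_0$. Hence $G_\theta$ does not depend on $\theta$ and is supported on the index 0.

Each block of $\Omega_\theta$ changes the index by at most one, and the $\rho^{(l)}$ are diagonal. So (A7) is a sum over walks of $L-1$ steps from 0 to 0. For $L\le N$, no such walk reaches $N$, and $\Pi_0=\Pi_1$. For $L>N$, the matrices $\Pi_\theta$ are uniformly bounded, and are nonzero with probability at most $(4h)^{qL}$. Therefore
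$$\Delta_n\le Cn\sum_{L>N}(Cn^{-2/N})^L\le C^{N+1}/n\to0.$$

It remains to compare $\Sigma_0$ and $\Sigma_1$. Let $F_r$ be the determinant of the $r\times r$ tridiagonal matrix with unit diagonal and off-diagonal entries $\tau$. Then $F_0=F_1=1$, $F_{r+1}=F_r-\tau^2F_{r-1}$ and $0<F_r\le1$. By induction, $F_N^2-F_{N-1}F_{N+1}=\tau^{2N}$. Hence
$$(H_1^{-1})_{00}-(H_0^{-1})_{00}=\frac{F_N}{F_{N+1}}-\frac{F_{N-1}}{F_N}\ge\tau^{2N}.$$
Every entry of $\Sigma_0-\Sigma_1$ is thus at least
$$\alpha^2\tau^{2N+1}=n^{-2s/q}\,n^{-4s/(qN)}(\log n)^{-6N-5}\ge n^{-2s/q}\exp\{-C(\log n\,\log\log n)^{1/2}\}.$$
Lemma A1 completes the proof of Theorem 2.

For Remark 3, keep $N$ fixed and take $\tau=h^\beta(\log n)^{-3}$. The same argument gives, up to logarithms, a lower bound with exponent $(1+2/N)\{2s+(2N+1)\beta\}/q$. Choose $N$ large and then $\beta$ small.

### A.7. Proof of Theorem 3

Part (i) follows from (2) and Theorem 1, and the negative statement in (ii) follows from Theorem 1. For the positive statement, use the notation of Appendix A.3 with $t_1=0$, $h=h_{\rm c}$ and $j\ne k$.

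Put $r=m-m^h$. Each $r_d$ is $O(h^s)$ and is orthogonal to $\mathcal V_h$ on every cube. Integrating $r_d$ against a pairwise density in one of its arguments therefore gives $O(h^{s+\beta})$, uniformly in the other argument. It follows that
$$|B(g,r)|+|B(r,g)|\le Ch^{s+\beta}\|g\|.$$

The same bound holds for the terms of $\langle Ar,\phi\rangle$ that involve two different components. The remaining terms are $\int r_d\phi_dp^d$. They are $O(h^{s+\beta}\|\phi\|)$, because $r_d\phi_d$ integrates to zero on each cube and $p^d$ varies by $O(h^\beta)$ there. Thus $\|Ar\|\le Ch^{s+\beta}$, and (A1) gives $\|u-m^h\|\le Ch^{s+\beta}$.

We conclude that $\|e\|\le Ch^s$ and $\omega\le Ch^{s+\beta}$. Moreover, $v\le C(\log n)^2/n$ and $h^{-q}\asymp n(\log n)^{-4}$. Substitution in (A5) bounds the mean squared error by $C(h^{4s+2\beta}+1/n)$, which is $O(1/n)$ when $2s+\beta>q/2$.
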